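# SHARP THRESHOLDS IN THE STRONG LAW FOR FUNCTIONS OF SPARSELY CHOSEN ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

The average of $g$ over $k_n$ equally spaced quantiles of a uniform random sample of size $n$ is shown to converge almost surely to $\int g$, for every $g\in L_q$, if and only if $k_n$ is at least of order $n^{1/2}\vee n^{1/q}$. For arbitrary scores whose absolute values have bounded averages over $k_n$ nearly equal blocks of ranks, the corresponding order is $(n\log n)^{1/2}\vee n^{1/q}$. This order is sufficient for a centered strong law, and it is necessary when $k_n$ is nondecreasing. The second result is proved in an $L_p$ form which extends van Zwet's theorem.

*AMS subject classifications.* 60F15, 62G30.

*Key words and phrases.* Order statistics, strong laws of large numbers, systematic sampling, Riemann sums.

## 1. Introduction.

Write $\xi_{n1}\le\cdots\le\xi_{nn}$ for the ordered values of the first $n$ terms of a sequence $\xi_1,\xi_2,\ldots$ of independent uniform $(0,1)$ rv's. Their empirical df is $\Gamma_n$, and $\Gamma_n^{-1}(t)=\xi_{n,\lceil nt\rceil}$. For a Borel function $g$ on $[0,1]$ and nonrandom scores $c_{ni}$, put

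$$T_n(g)=n^{-1}\sum_{i=1}^n c_{ni}\,g(\xi_{ni}).\tag{1}$$

If all the scores equal one, then $T_n(g)\to\int g$ with probability one (w.p. 1) for every integrable $g$. How many of the order statistics does this conclusion need? The simplest way to use only $k$ of them is to form

$$Q_{nk}(g)=k^{-1}\sum_{j=1}^k g\big(\Gamma_n^{-1}(j/k)\big),\qquad 1\le k\le n.\tag{2}$$

For continuous $g$, any sequence $k_n\to\infty$ will do. Theorem 2 below shows that $Q_{nk_n}(g)\to\int g$ w.p. 1 for every $g\in L_q$ exactly when $\liminf k_n/(n^{1/2}\vee n^{1/q})>0$. Thus $\sqrt n$ sample quantiles integrate each square integrable function, while $o(\sqrt n)$ quantiles fail for some indicator function.

Theorem 1 answers the same question for general scores. Cut the ranks into $k_n$ nearly equal blocks, and require only that the average of $|c_{ni}|$ over each block be bounded. Then $T_n(g)$ obeys a centered strong law for all such scores and all $g\in L_q$ if $\liminf k_n/((n\log n)^{1/2}\vee n^{1/q})>0$. For nondecreasing $k_n$ this condition is also necessary. So when $q\ge2$, equal spacing saves exactly a factor $(\log n)^{1/2}$.

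Wellner [12] proved a strong law for (1) when $g$ is locally of bounded variation and the scores lie under a power function. Van Zwet [11] allowed any $g\in L_q$, $q<\infty$, provided the step functions $J_n(t)=c_{n,\lceil nt\rceil}$ are bounded in the conjugate space $L_p$. For bounded $g$ he required the $J_n$ to be uniformly integrable. Mason [6] found necessary and sufficient conditions within certain classes of statistics, and Norvaiša [7] studied scores generated by a fixed integrable function. Extensions to dependent observations are in [1] and [2], and the latter also treats scores bounded in $L_1$ when $g$ is continuous. As far as I know, no earlier result covers (2) with $k_n=o(n)$ and general measurable $g$. In that case the $J_n$ are not uniformly integrable. Theorem 1 contains van Zwet's $L_p$ condition as the case $k_n=n$, and determines how far that condition can be relaxed by averaging over blocks.

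The statistic (2) is also a randomly perturbed Riemann sum. A common random shift of the nodes does not make Riemann sums converge for all bounded measurable functions (Rudin [9]). Kieffer and Stanojević [4] and Pruss [8] obtained almost sure convergence by placing a random node in each cell of a partition. In [8] all the nodes are independent. The nodes in (2) are strongly dependent, and when $k$ is of order $\sqrt n$ the sums do not even converge in probability uniformly over $|g|\le1$ (Example 3).

Section 2 contains a moment inequality used in both proofs. Sections 3 and 4 contain the two theorems. We write $I$ for the identity function, $\|g\|_q$ for the norm of $L_q[0,1]$, $q'$ for the exponent conjugate to $q$, and $\|Z\|_{(r)}=(E|Z|^r)^{1/r}$. The constant $C$ may change from line to line.

## 2. A moment inequality for sparse scores.

**DEFINITION.** Let $1\le\ell\le n$ be an integer. The scores $c_{n1},\ldots,c_{nn}$ are *$\ell$-bounded* if the sum of $|c_{ni}|$ over any $\ell$ consecutive ranks is at most $3\ell$. A set of integers is *$\ell$-separated* if distinct members differ by at least $\ell$.

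We need some facts about the Poisson probabilities $\pi_x(m)=e^{-x}x^m/m!$, which we set equal to zero for $m<0$. For a sequence $u$ on the integers, let $\Delta u(m)=u(m+1)-u(m)$ and $|u|_1=\sum|u(m)|$. The sequence $\pi_x$ is unimodal with maximum at most $1\wedge x^{-1/2}$, and $\Delta^2\pi_x=\Delta\pi_{x/2}*\Delta\pi_{x/2}$. Hence

$$|\Delta\pi_x|_1\le2(1\wedge x^{-1/2}),\qquad|\Delta^2\pi_x|_1\le8/x.\tag{3}$$

Comparing $u(m)$ with its average over $m,\ldots,m+\ell-1$ gives

$$\sum_{m\in A}|u(m)|\le\ell^{-1}|u|_1+|\Delta u|_1\qquad\text{if $A$ is $\ell$-separated.}\tag{4}$$

Let $S_i$ be the partial sums of independent standard exponential rv's, and let $\Pi$ be the Poisson process of intensity $n$ with points $S_i/n$. Given $\Pi(1)=n$, its points in $[0,1]$ are distributed as the sample. The law of the sample points in $[0,\frac12]$ therefore has density $\pi_{n/2}(n-\Pi(\frac12))/\pi_n(n)\le4$ with respect to that of the Poisson points there. By *passing to $\Pi$* we mean using this bound for a nonnegative function of the points in $[0,\frac12]$. The other half of the interval is handled by the reflection $t\mapsto1-t$, $i\mapsto n+1-i$.

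For $1<q\le2$ put $\beta=(q'-1)/2$ and $\Lambda_q(\ell)=\ell\sum_{d=1}^\ell(\ell/d)^\beta$. Then

$$\Lambda_q(\ell)\le C\ell^2\quad\text{if }q>\tfrac32,\qquad\Lambda_q(\ell)\le C\ell^{(q'+1)/2}\quad\text{if }q<\tfrac32.\tag{5}$$

Let $g_n^*=\max_{i\le n}|g(\xi_i)|$.

**LEMMA 1.** *Let $1<q\le2$ and let the scores be $\ell$-bounded. For all $g\in L_q$ and all integers $r\ge1$,*

$$\Big\|\big(|T_n(g)|-12r\ell g_n^*/n\big)^+\Big\|_{(r)}\le C\|g\|_q\big(1+r\Lambda_q(\ell)/n\big)^{1/q'},\tag{6}$$

*where $C$ depends only on $q$.*

**PROOF.** We may take $g$ and the scores nonnegative. By splitting $g$ at $\frac12$ and reflecting, it suffices to prove (6), with 6 in place of 12, when $g$ vanishes off $[0,\frac12]$.

Cut the ranks into runs of length $\ell$, the last possibly shorter. The vector $(c_{ni}/3\ell)$ is dominated by a convex combination of zero-one vectors having a single one in each run. By convexity we need only treat these vectors. The order statistic chosen from the first run contributes at most $g_n^*$, and we treat the remaining even and odd runs separately. It is thus enough to prove

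$$\Big\|\Big(\sum_jy_j-(r-1)g_n^*\Big)^+\Big\|_{(r)}\le C\,\frac n\ell\,\|g\|_q\big(1+r\Lambda_q(\ell)/n\big)^{1/q'},\tag{7}$$

where $y_j=g(\xi_{ni_j})$ for $j\ge1$, and $0=i_0<i_1<i_2<\cdots\le n$ is $\ell$-separated.

Let $Y=\sum_{j_1<\cdots<j_r}y_{j_1}\cdots y_{j_r}$. Choosing $r$ distinct indices one after another shows that

$$\Big(\Big(\sum_jy_j-(r-1)g_n^*\Big)^+\Big)^r\le r!\,Y.$$

Passing to $\Pi$, we obtain

$$EY\le4\int_{0<x_1<\cdots<x_r}\rho(x)\prod_{h=1}^rg(x_h/n)\,dx,$$

where, with $j_0=0$ and $x_0=0$,

$$\rho(x)=\sum_{j_1<\cdots<j_r}\ \prod_{h=1}^r\pi_{x_h-x_{h-1}}(i_{j_h}-i_{j_{h-1}}-1).$$

Each summand is the joint density of $S_{i_{j_1}},\ldots,S_{i_{j_r}}$. Sum over $j_r,j_{r-1},\ldots$ in turn, using (3) and (4). This gives

$$\rho(x)\le\prod_hG(x_h-x_{h-1}),\qquad G(x)=\ell^{-1}+2(1\wedge x^{-1/2}).$$

Since $\rho^{q'}=\rho\cdot\rho^{2\beta}$, it follows that

$$\int\rho^{q'}\le\sum_{j_1<\cdots<j_r}\prod_hE\,G\big(S_{i_{j_h}-i_{j_{h-1}}}\big)^{2\beta}.$$

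The probability of $S_i<i/2$ decreases exponentially in $i$. So for $i\ge d\ell$,

$$EG(S_i)^{2\beta}\le C(\ell^{-2\beta}+i^{-\beta})\le C\ell^{-2\beta}\big(1\vee(\ell/d)\big)^\beta.$$

The gaps $d_h=j_h-j_{h-1}$ have sum at most $n/\ell$, so $1\le e^r\prod_he^{-r\ell d_h/n}$. Consequently

$$\int\rho^{q'}\le\Big(C\ell^{-2\beta}\sum_{d\ge1}\big(1\vee(\ell/d)\big)^\beta e^{-r\ell d/n}\Big)^r\le\Big(C\ell^{-q'}\,\frac nr\,\big(1+r\Lambda_q(\ell)/n\big)\Big)^r.$$

The integral of $\prod g(x_h/n)^q$ over the same region is $(n\|g\|_q^q)^r/r!$. Hölder's inequality and $r!\le r^r$ now show that $(r!\,EY)^{1/r}$ is at most the right side of (7). $\square$

**REMARK 1.** The expansion over ordered indices is the moment method for occupation times of Darling and Kac [3]. Keeping one factor of $\rho$ unestimated takes account of the fact that the chosen order statistics occupy only a small part of the line over short distances.

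From now on $g_n=g\,1_{\{|g|\le n^{1/4}\}}$.

**LEMMA 2.** *Let $1\le q\le2$ and $g\in L_q$. Suppose that the $n$th row of scores is $\ell_n$-bounded, with $\ell_n\le Mn^{1-1/q}$ for large $n$.*

(A) *If $q>1$, then $T_n(g-g_n)\to0$ w.p. 1.*

(B) *If $\ell_n\le M(n/\log n)^{1/2}$ for large $n$, then $\limsup|T_n(g)|\le C\|g\|_q$ w.p. 1, where $C$ depends only on $q$ and $M$.*

**PROOF.** For $q=1$ the scores are eventually bounded by $3M$, and (B) follows from Kolmogorov's strong law.

Let $q>1$. If $q>\frac32$, choose $s\in(\frac32,q)$. Otherwise choose $s$ with $q'<s'<2q'-1$. In both cases $1<s<q$, and by (5) there is an $\eta>0$ such that

$$\Lambda_s(\ell_n)\le C(\ell_n^2+n^{1-\eta})\le Cn.\tag{8}$$

Now $\|g-g_n\|_s^s\le\|g\|_q^q\,n^{-(q-s)/4}$. Apply Lemma 1 with exponent $s$ and a large fixed $r$. Markov's inequality and the Borel–Cantelli lemma give

$$\big(|T_n(g-g_n)|-12r\ell_ng_n^*/n\big)^+\to0\quad\text{w.p. 1}.$$

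Since $g\in L_q$ implies $g_n^*=o(n^{1/q})$ w.p. 1, this proves (A).

For (B), apply Lemma 1 to $g_n$ with exponent $s$ and $r=\lceil2\log n\rceil$. By (8), $r\Lambda_s(\ell_n)/n$ is bounded. The subtracted term is at most $12r\ell_nn^{-3/4}=o(1)$. Thus, with a nonrandom $o(1)$,

$$P\big(|T_n(g_n)|>o(1)+eC\|g\|_q\big)\le e^{-r}\le n^{-2}.$$

Together with (A), this proves (B). $\square$

## 3. A strong law for scores bounded on average.

Let $1\le k_n\le n$ be integers. The *blocks* of the $n$th row are the sets of ranks

$$\{i:\lceil(j-1)n/k_n\rceil<i\le\lceil jn/k_n\rceil\},\qquad1\le j\le k_n.$$

Each has $\lfloor n/k_n\rfloor$ or $\lceil n/k_n\rceil$ members. Let $\bar J_n(t)$ and $B_n(t)$ be the averages of $c_{ni}$ and of $|c_{ni}|$, respectively, over the block containing $\lceil nt\rceil$. Our centering constants are

$$\mu_n(g)=\int_0^1\bar J_n(t)g(t)\,dt.\tag{9}$$

Fix $1<p\le\infty$ and $p'\le q\le\infty$, and put $\alpha=p'/q\in[0,1]$.

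**ASSUMPTION 1** (Boundedness on average). $\sup_n\|B_n\|_p<\infty$.

This assumption allows the whole weight of a block to be placed on one rank, and that rank may change arbitrarily with $n$.

**THEOREM 1.** (A) *Suppose that*

$$\liminf_{n\to\infty}\frac{k_n}{(n\log n)^{1/2}\vee n^\alpha}>0.\tag{10}$$

*Then $T_n(g)-\mu_n(g)\to0$ w.p. 1 whenever Assumption 1 holds and $g\in L_q$.*

(B) *Suppose that $k_n$ is nondecreasing and (10) fails. Then there are nonnegative scores satisfying Assumption 1, and a $g\in L_q$, for which $\limsup(T_n(g)-\mu_n(g))>0$ w.p. 1. If $\liminf k_n/(n\log n)^{1/2}=0$, one can take $B_n\le3$ and $g$ an indicator function.*

**PROOF.** We first construct the examples required in (B).

*Case 1: $\liminf k_n/(n\log n)^{1/2}=0$.* The quantile process changes little over $N^{1/4}$ consecutive sample sizes near $N$. We use each of these sample sizes to make one guess at its path.

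Fix $0<\delta<\frac12$. For large $N$ set

$$m=\lfloor b\log N\rfloor,\qquad\sigma=\lceil(N/m)^{1/2}\rceil,\qquad\ell=\lceil(4C_0+2)\sigma/\delta\rceil,\qquad w=\ell\lfloor3N/(4m\ell)\rfloor.$$

The absolute constants $C_0$ and $b$ are specified below. We have $\ell=O((N/\log N)^{1/2})$, and $k_n$ is nondecreasing. Hence there are arbitrarily large $N$ such that every block of every row $n\in(N-N^{1/4},N]$ has at least $\ell$ members. Take such an $N$. Divide the first $mw\sim3N/4$ ranks into $m$ cells of length $w$, and divide each cell into runs of length $\ell$.

Put $Z_0=0$, $Z_i=N\xi_{Ni}-i$, and

$$O_h=\max_{(h-1)w<i\le hw}|Z_i-Z_{(h-1)w}|,\qquad1\le h\le m.$$

In the representation $\xi_{Ni}=S_i/S_{N+1}$,

$$Z_i-Z_j=\frac N{S_{N+1}}\big(S_i-S_j-(i-j)\big)+(i-j)\Big(\frac N{S_{N+1}}-1\Big),$$

and $\|N/S_{N+1}-1\|_{(2)}=(N-1)^{-1/2}$. The inequalities of Doob and Cauchy–Schwarz give $EO_h\le C_0\sqrt w\le C_0\sigma$ for an absolute constant $C_0$. So with probability at least $\frac12$,

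$$\sum_{h=1}^mO_h\le2C_0m\sigma.\tag{11}$$

On this event the integers $z_h=\lfloor Z_{(h-1)w}/\sigma\rfloor$ satisfy

$$z_1=0,\qquad\sum_{h<m}|z_{h+1}-z_h|\le(2C_0+1)m.$$

The number of integer vectors with these two properties is at most

$$e^{(2C_0+1)m}\Big(\sum_{d\in\mathbb Z}e^{-|d|}\Big)^m\le e^{(2C_0+2)m}.$$

With $b=1/(8C_0+8)$ this is at most $N^{1/4}$. We can therefore assign to each such vector $z$ its own row $n\in(N-N^{1/4},N]$. In that row, give the score $\ell$ to the ranks $i$ of the $h$th cell for which $i+\sigma z_h$ is divisible by $\ell$. Give the score zero to all other ranks. These scores are nonrandom. There is one nonzero score in each run, so $B_n\le3$.

With probability tending to one, all spacings of the sample of size $N$ are at most $N^{-11/12}$. Since $\xi_{Ni}\le\xi_{ni}\le\xi_{N,i+N-n}$, we then have $N|\xi_{ni}-\xi_{Ni}|\le N^{1/3}\le\sigma$ in all the rows considered. Suppose that (11) also holds, and take the row assigned to the vector $z$ which actually occurs. For $i$ in the $h$th cell,

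$$|N\xi_{ni}-(i+\sigma z_h)|\le O_h+2\sigma.$$

At least half of the cells have $O_h\le4C_0\sigma$. In those cells every order statistic with a nonzero score lies in

$$A_N=\{t\in[0,1]:\operatorname{dist}(Nt,\ell\mathbb Z)\le\delta\ell\},$$

so that $T_n(1_{A_N})\ge mw/(2N)$. For large $N$, therefore, $A_N$ has measure at most $3\delta$ and

$$P\Big(\max_{N-N^{1/4}<n\le N}T_n(1_{A_N})\ge\tfrac13\Big)\ge\tfrac13.$$

Carry out this construction for $\delta=2^{-s}/36$, $s=1,2,\ldots$, on disjoint ranges of rows. Give the score zero to all ranks in unused rows, and let $g$ be the indicator of the union of the sets $A_N$. Then $\int g\le\frac1{12}$ and $\mu_n(g)\le\frac14$. The event $\{T_n(g)\ge\frac13\text{ i.o.}\}$ has probability at least $\frac13$. By the Hewitt–Savage law it has probability one.

*Case 2: $\liminf k_n/(n\log n)^{1/2}>0$.* Now $k_n\to\infty$, $q<\infty$ and $\liminf k_n/n^\alpha=0$. Let $c_{nn}=nk_n^{-1/p'}$ and let the other scores vanish. Then $\|B_n\|_p\le2$. Choose $n_1<n_2<\cdots$ with $\sum_s(k_{n_s}/n_s^\alpha)^{1/p'}<\infty$. The function

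$$g=\sum_sk_{n_s}^{1/p'}\,1_{[1-1/n_s,\,1)}$$

belongs to $L_q$, and $0\le\mu_n(g)\le2\|g1_{[1-2/k_n,1]}\|_{p'}\to0$. But $T_{n_s}(g)\ge1$ whenever $\xi_{n_sn_s}\ge1-1/n_s$, an event of probability at least $1-e^{-1}$. The Hewitt–Savage law completes the proof of (B).

We turn to (A). If $q>2p'$, we may replace $q$ by $2p'$ without affecting (10). So assume $1\le1/\alpha\le2$, and in particular $q<\infty$.

Put $a_{ni}=|c_{ni}|/B_n(i/n)$, with $0/0=0$. These numbers average at most one over each block. They are therefore $\ell_n$-bounded with $\ell_n=\lceil n/k_n\rceil$, and Hölder's inequality gives

$$|T_n(g)|\le\|B_n\|_p\Big(n^{-1}\sum_ia_{ni}|g(\xi_{ni})|^{p'}\Big)^{1/p'}.$$

By (10), Lemma 2(B) applies to $|g|^{p'}\in L_{1/\alpha}$. Since also $|\mu_n(g)|\le\|B_n\|_p\|g\|_q$, we obtain

$$\limsup_{n\to\infty}|T_n(g)-\mu_n(g)|\le C\|g\|_q\quad\text{w.p. 1},\tag{12}$$

with $C$ independent of $g$.

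We finish by approximation, as in [11] and [2]. If $f$ is continuous on $[0,1]$, with modulus of continuity $\omega_f$, then

$$|T_n(f)-\mu_n(f)|\le\|B_n\|_1\,\omega_f\big(\max_i|\xi_{ni}-i/n|+\ell_n/n\big).$$

This tends to zero w.p. 1 by the Glivenko–Cantelli theorem. Apply (12) to $g-f$, and let $f$ run through a sequence of continuous functions tending to $g$ in $L_q$. $\square$

**REMARK 2.** For conjugate exponents $\alpha=1$, and (10) permits only blocks of bounded length. As soon as $1/p+1/q<1$, the blocks may grow like a power of $n$. For example, $p=2$ and $q=3$ permit length $n^{1/3}$. For bounded $g$ and $\alpha=0$, part (A) remains true if the $B_n$ are merely uniformly integrable. Indeed, the blocks on which $B_n>M$ contribute at most $\|g\|_\infty\int_{\{B_n>M\}}B_n$ to each of $T_n(g)$ and $\mu_n(g)$.

**REMARK 3.** The counting in Case 1 is an elementary version of a known fact from functional quantization: $K$ fixed functions can approximate a Brownian path with $L_2$ error of order $(\log K)^{-1/2}$. See [5].

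**COROLLARY 1.** *Let (10) and Assumption 1 hold. Suppose that $n^{-1}\sum_{i\le nt}c_{ni}\to\int_0^tJ$ for all $t\in[0,1]$, where $J\in L_p$. Then $T_n(g)\to\int Jg$ w.p. 1 for every $g\in L_q$.*

**PROOF.** The given sum differs from $\int_0^t\bar J_n$ by at most $2\|B_n\|_p(2/k_n)^{1/p'}$. Hence $\mu_n(g)\to\int Jg$ for step functions $g$. These are dense in $L_{p'}$, and $\bar J_n$ is bounded in $L_p$. $\square$

The envelopes of [12], which need not be integrable, can also be imposed on average.

**COROLLARY 2.** *Let $1\le q\le2$, let (10) hold with $\alpha=1/q$, and let $B(t)=Mt^{-b_1}(1-t)^{-b_2}$ with $M>0$ and $b_1,b_2$ real. Suppose that*

(i) *$|c_{ni}|\le a_{ni}B(i/(n+1))$, where the $a_{ni}\ge0$ average at most one over each block;*

(ii) *$G=B|g|\,[I(1-I)]^{-\delta}$ belongs to $L_q$ for some $\delta>0$;*

(iii) *$n^{-1}\sum_{ns<i\le nt}c_{ni}\to\int_s^tJ$ for $0<s<t<1$, where $|J|\le B$.*

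*Then $T_n(g)\to\int Jg$ w.p. 1.*

**PROOF.** By Theorem 2 of [12], for each $\tau>1$ there is a $\gamma>0$ such that, w.p. 1 for all large $n$,

$$\gamma(i/n)^\tau\le\xi_{ni}\le\big(i/(\gamma n)\big)^{1/\tau},\qquad1\le i\le n.$$

The reflected bounds also hold. Taking $\tau$ close to one gives $B(i/(n+1))|g(\xi_{ni})|\le CG(\xi_{ni})$.

Let $A=[\eta,1-\eta]$. By Lemma 2(B), $\limsup|T_n(g1_{A^c})|\le C\|G1_{A^c}\|_q$ w.p. 1. Eventually $T_n(g1_A)$ is unchanged if we delete the scores with $i/n\notin(\eta/2,1-\eta/2]$. It therefore tends to $\int_AJg$, by Corollary 1 with $p=\infty$. Now let $\eta\to0$. $\square$

## 4. A strong law for equally spaced quantiles.

In this section $1\le q\le\infty$, and $1\le k_n\le n$ is an arbitrary sequence of integers.

**THEOREM 2.** (A) *If*

$$\liminf_{n\to\infty}\frac{k_n}{n^{1/2}\vee n^{1/q}}>0,\tag{13}$$

*then $Q_{nk_n}(g)\to\int g$ w.p. 1 for every $g\in L_q$.*

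(B) *If (13) fails, then $\limsup Q_{nk_n}(g)>\int g$ w.p. 1 for some $g\in L_q$. For $q\ge2$ one can take $g$ to be an indicator function.*

By Theorem 1(B), a proof of (A) must use more than the block averages of the scores. We first show that moving the chosen ranks slightly has little effect. This is an analogue of the Hölder continuity of Brownian local time (Trotter [10]). It allows us to replace (2) by a smooth integral, which we then study by Fourier series.

For $0\le\theta<1$ let

$$Q^\theta_{nk}(g)=k^{-1}\sum_{j=1}^kg\big(\Gamma_n^{-1}((j-\theta)/k)\big).$$

This statistic gives the score $n/k$ to the ranks $\lceil(j-\theta)n/k\rceil$. These ranks are $\lfloor n/k\rfloor$-separated, and the scores are $\lceil n/k\rceil$-bounded. Fix $a>0$. In the next two lemmas $r\ge2$ is an integer, and $C$ may depend on $a$ and $r$.

**LEMMA 3.** *Let $a\sqrt n\le k\le n$, $\|g\|_2\le1$ and $|g|\le n^{1/4}$. Then*

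$$\|Q_{nk}^\theta(g)-Q_{nk}(g)\|_{(r)}\le C\delta^{1/30},\qquad\delta=\theta\sqrt n/k+n^{-1/2}.\tag{14}$$

**PROOF.** Note that $n^{-1/2}\le\delta\le C$. We first prove

$$\|Q_{nk}^\theta(f)-Q_{nk}(f)\|_{(r)}\le C\delta^{1/5}\qquad\text{if }|f|\le1.\tag{15}$$

Call the two sequences of ranks $i_j$ and $i_j'$. We use only that each is $\lfloor n/k\rfloor$-separated and that $|i_j-i_j'|\le\delta\sqrt n$. Reflection preserves both properties. So we may suppose that $f$ vanishes off $[0,\frac12]$, and pass to $\Pi$. The difference becomes

$$\int_0^1f(t)\,w(\Pi(t-))\,d\Pi(t),\qquad w(i)=k^{-1}\sum_j\big(1_{\{i+1=i_j\}}-1_{\{i+1=i_j'\}}\big).$$

Cut $(0,1]$ into $m=\lceil\delta^{-2/5}\rceil$ equal intervals. Let $X_h$ be the integral over the $h$th interval, and $\Pi_h$ the number of points in it. Write $E_{h-1}$ for expectation given $\Pi$ up to time $(h-1)/m$.

Separation gives $|X_h|\le2/k+4\Pi_h/n$. Since $m\le Cn^{1/5}$, it follows that $\|X_h\|_{(r)}\le C/m$. By Burkholder's inequality,

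$$\Big\|\sum_h(X_h-E_{h-1}X_h)\Big\|_{(r)}\le Cm^{-1/2}.$$

The conditional mean $E_{h-1}X_h$ is the integral of $f(t)\,nE_{h-1}w(\Pi(t))$ over the $h$th interval. Write $t=(h-1)/m+u$ and $i_0=\Pi((h-1)/m)+1$. Then

$$n|E_{h-1}w(\Pi(t))|\le\frac nk\sum_j|\pi_{nu}(i_j-i_0)-\pi_{nu}(i_j'-i_0)|.$$

We estimate the right side in two ways. Treating the two terms separately, and using (3), (4) and $n/k\le\sqrt n/a$, gives the bound $Cu^{-1/2}$. Alternatively, the $j$th difference is at most

$$\sum_{|d|\le\delta\sqrt n}|\Delta\pi_{nu}(i_j-i_0+d)|.$$

Applying (4) to $\Delta\pi_{nu}$ then gives the bound

$$C\delta\sqrt n\,\Big((nu)^{-1/2}+\frac nk\,(nu)^{-1}\Big)\le C\delta/u.$$

The geometric mean of the two bounds is $C\delta^{1/2}u^{-3/4}$. Hence $\sum_h|E_{h-1}X_h|\le C\delta^{1/2}m^{3/4}$. Both this quantity and $m^{-1/2}$ are at most $C\delta^{1/5}$, which proves (15).

Now split $g$ according as $|g|\le\delta^{-1/6}$ or not. By (15), the first part contributes at most $C\delta^{1/30}$ to (14). The second part has $L_{5/3}$ norm at most $\delta^{1/30}$. By Lemma 1 with $q=\frac53$ and (5), its contribution to each of the two statistics has norm at most $C(\delta^{1/30}+n^{-1/4})\le C\delta^{1/30}$. $\square$

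Fix an infinitely differentiable probability density $\varphi$ with compact support in $(0,1)$. Let $\Phi_0=1$. For $v\ge1$ let $\Phi_v$ be the function of period one which equals $2^v\varphi(2^v\theta)$ on $[0,1)$. Thus $|\Phi_v|\le C2^v$ and $|\Phi_v'|\le C4^v$. Define

$$V_{nkv}=\int_0^1g(t)\,\Phi_v(-k\Gamma_n(t))\,dt.$$

In particular, $V_{nk0}=\int g$.

**LEMMA 4.** *Let $\|g\|_2\le1$, $a\sqrt n\le k\le n\wedge(\sqrt n\log n)$ and $2^v\le n^{1/20}$. Then*

$$\|V_{nkv}-Q_{nk}(g_n)\|_{(r)}\le C\big(2^vk/\sqrt n\big)^{-1/30}.\tag{16}$$

**PROOF.** We may take $r\ge8$. By Lemma 3 and Minkowski's inequality, (16) holds with $V_{nkv}$ replaced by

$$U=\int_0^1Q_{nk}^\theta(g_n)\Phi_v(\theta)\,d\theta=\int_0^1g_n(\Gamma_n^{-1}(s))\,\Phi_v(-ks)\,ds.$$

It is therefore enough to show that $\|U-V_{nkv}\|_{(r)}\le Cn^{-1/8}$. We go from $U$ to $V_{nkv}$ in three steps.

First, $U$ differs from $\int g_n(t)\Phi_v(-k\Gamma_n(t-))\,d\Gamma_n(t)$ by at most $Cn^{1/4}4^vk/n\le Cn^{-1/8}$.

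Second, replace $d\Gamma_n(t)$ by $dt$. The error has the conditional law, given $\Pi(1)=n$, of

$$n^{-1}\int_0^1g_n(t)\,\Phi_v\big(-k\Pi(t-)/n\big)\,d(\Pi(t)-nt).$$

The integrand is predictable and bounded by $Cn^{3/10}$. By the Burkholder–Davis–Gundy inequality, the unconditional $r$th moment norm is at most $Cn^{-1/5}$. Conditioning multiplies this bound by at most $\pi_n(n)^{-1/r}\le Cn^{1/16}$, and $\frac15-\frac1{16}>\frac18$.

Third, replacing $g_n$ by $g$ costs at most $C2^v\|g-g_n\|_1\le Cn^{-1/5}$. $\square$

**PROOF OF THEOREM 2.** Part (B) is short. If $q\ge2$, choose $n_1<n_2<\cdots$ with $k_{n_s}/\sqrt{n_s}\le4^{-s-1}$. Let $A$ consist of the points of $[0,1]$ which, for some $s$, lie within $2^s/\sqrt{n_s}$ of one of the points $j/k_{n_s}$, $1\le j\le k_{n_s}$. The measure of $A$ is at most $\frac12$. Since $\sqrt n\sup|\Gamma_n^{-1}-I|$ is bounded in probability, $P(Q_{n_sk_{n_s}}(1_A)=1)\to1$.

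If $q<2$, choose $n_s$ with $\sum_ssk_{n_s}n_s^{-1/q}<\infty$, and take $g=\sum_ssk_{n_s}1_{[1-1/n_s,1)}$. Then $g\in L_q$, and $Q_{n_sk_{n_s}}(g)\ge s$ with probability at least $1-e^{-1}$. By the Hewitt–Savage law the limit superior is infinite w.p. 1.

For $q<2$, part (A) follows from Corollary 1 with $p=\infty$ and $J=1$, because $B_n\le2$. It remains to treat $\|g\|_2\le1$ when $k_n\ge a\sqrt n$ for all $n$. Corollary 1 also gives convergence along those $n$ for which $k_n>\sqrt n\log n$, on replacing the other $k_n$ by $n$. We therefore consider only those $n$ with $k_n\le\sqrt n\log n$.

*Step 1: reduction to a series.* Let $v_n$ be the largest integer with $2^{v_n}\le n^{1/20}$. Lemma 2(A) gives $Q_{nk_n}(g-g_n)\to0$ w.p. 1. Lemma 4 with large $r$ and the Borel–Cantelli lemma give $Q_{nk_n}(g_n)-V_{nk_nv_n}\to0$ w.p. 1. Put $\phi_v=\Phi_{v+1}-\Phi_v$ and

$$D_{nkv}=V_{n,k,v+1}-V_{nkv}=\int_0^1g(t)\,\phi_v(-k\Gamma_n(t))\,dt.$$

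We must show that $\sum_{v<v_n}D_{nk_nv}\to0$ w.p. 1.

For integers $k\ge1$ and $u,v\ge0$, let $\mathcal N(k,u,v)$ be the set of $n\ge k$ such that

$$a2^u\le k/\sqrt n<a2^{u+1},\qquad k\le\sqrt n\log n,\qquad v<v_n.$$

This set is contained in $(N/4,N]$, where $N=(k/(a2^u))^2$. Write $R=2^{u+v}$, fix $\varepsilon>0$, and define

$$A_{kuv}=\big\{|D_{nkv}|>\varepsilon R^{-1/60}\text{ for some }n\in\mathcal N(k,u,v)\big\}.$$

It suffices to prove that

$$\sum_{k,u,v}P(A_{kuv})<\infty.\tag{17}$$

For then w.p. 1 only finitely many of these events occur. Since $k_n\to\infty$, we get $\sum_{v<v_n}|D_{nk_nv}|\le\varepsilon\sum_{v\ge0}2^{-v/60}$ for all large $n$. Below, constants may also depend on $\varepsilon$, and we ignore triples for which $\mathcal N(k,u,v)$ is empty.

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\hat f(j)=\int_0^1f(t)\mathrm e(-jt)\,dt$. Let $H$ be the Sobolev space of functions of period one with

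$$\|f\|_H^2=\sum_j(1+|j|)^{2/3}|\hat f(j)|^2<\infty.$$

The functions $1_{[\xi_i,1]}-I$ have Fourier coefficients bounded by $C/(1+|j|)$. They are thus independent, centered, uniformly bounded random elements of $H$. Their partial sums are $W_n=n(\Gamma_n-I)$. Doob's inequality and the Marcinkiewicz–Zygmund inequality in Hilbert space yield

$$\big\|\max_{j\le n}\|W_j\|_H\big\|_{(r)}\le C\sqrt n.\tag{18}$$

*Step 2: a bound uniform in $k$.* Cut $(N/4,N]$ into $R^8$ equal intervals. Consider one which meets $\mathcal N(k,u,v)$, and let $n_0$ be the least member of the intersection. By Lemma 4, $\|D_{n_0kv}\|_{(r)}\le CR^{-1/30}$. For $n\ge n_0$ in the same interval,

$$|D_{nkv}-D_{n_0kv}|\le C4^vk\|\Gamma_n-\Gamma_{n_0}\|_2,\qquad\Gamma_n-\Gamma_{n_0}=\frac{W_n-W_{n_0}}n-\frac{n-n_0}{nn_0}W_{n_0}.$$

Since $n-n_0\le NR^{-8}$, (18) gives

$$\big\|\max_n|D_{nkv}-D_{n_0kv}|\big\|_{(r)}\le C4^vkN^{-1/2}R^{-4}\le CR^{-2}.$$

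Apply Markov's inequality and add over the intervals. This gives $P(A_{kuv})\le CR^{8-r/60}$. Taking $r$ large enough,

$$P(A_{kuv})\le CR^{-20}\qquad\text{for all }k.\tag{19}$$

*Step 3: a bound summable in $k$.* The quantity $\|f\|_H^2$ is equivalent to

$$\|f\|_2^2+\int_{-1/2}^{1/2}\int_0^1|f(t+h)-f(t)|^2\,|h|^{-5/3}\,dt\,dh.$$

Since $\mathrm e(\cdot)$ is bounded and Lipschitz, $\|\mathrm e(f)\|_H\le C(1+\|f\|_H)$ for real $f$. For an integer $d$ define $\sigma(d)\ge0$ by

$$\sigma(d)^2=\sum_j|\hat g(d+j)|^2(1+|j|)^{-2/3}.$$

This is the convolution of a sequence of sum at most one with a square summable sequence. Therefore

$$\sum_d\sigma(d)^4\le C.\tag{20}$$

Write $\mathrm e(-d\Gamma_n(t))=\mathrm e(-dt)\,\mathrm e(-d(\Gamma_n(t)-t))$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\Big|\int_0^1g\cdot\mathrm e(-d\Gamma_n)\Big|\le\sigma(d)\,\big\|\mathrm e(d(\Gamma_n-I))\big\|_H\le C\sigma(d)\big(1+|d|\,\|\Gamma_n-I\|_H\big).$$

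Expand $\phi_v$ in its Fourier series, noting that $\hat\phi_v(0)=0$. We find

$$|D_{nkv}|\le C\tau_{kv}\big(1+k\|\Gamma_n-I\|_H\big),\qquad\tau_{kv}=\sum_{m\ne0}|m\hat\phi_v(m)|\,\sigma(mk).$$

Smoothness of $\varphi$ gives $|\hat\phi_v(m)|\le C(1+2^{-v}|m|)^{-3}$, so $\sum_m|m\hat\phi_v(m)|\le C4^v$. For each $m\ne0$ the map $k\mapsto mk$ is one-to-one. Hence (20) and Minkowski's inequality give

$$\Big(\sum_k\tau_{kv}^4\Big)^{1/4}\le C4^v.$$

By (18),

$$\big\|\max_{N/4<n\le N}(1+k\|\Gamma_n-I\|_H)\big\|_{(8)}\le C2^u.$$

Markov's inequality now gives $P(A_{kuv})\le C(R^{1/60}2^u\tau_{kv})^8$. Consequently

$$\sum_kP(A_{kuv})^{1/2}\le C(R^{1/60}2^u4^v)^4\le CR^9.\tag{21}$$

Multiplying (21) by the square root of (19), we obtain $\sum_kP(A_{kuv})\le C2^{-u-v}$. This proves (17), and with it the theorem. $\square$

We close with two applications, and with two examples which explain the form of the results.

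**EXAMPLE 1.** Let $X_1,X_2,\ldots$ be i.i.d. with an arbitrary df $F$, and let $X_{ni}$ denote their order statistics. Let $f$ be a Borel function with $Ef(X_1)^2<\infty$, and take $k_n=\lceil\sqrt n\rceil$. Theorem 2 with $g=f\circ F^{-1}$ gives

$$k_n^{-1}\sum_{j=1}^{k_n}f(X_{n,\lceil jn/k_n\rceil})\to Ef(X_1)\quad\text{w.p. 1}.$$

No smoothness of $f$ or $F$ is needed. Here $\|J_n\|_2\sim n^{1/4}$, whereas van Zwet's theorem for $g\in L_2$ requires this norm to be bounded.

**EXAMPLE 2.** Let $(X_i,Y_i)$ be i.i.d. pairs, where $X_1$ has a continuous df $F$ and $Y_1$ is bounded. Sort the first $n$ pairs by $X$, and average $Y$ over the ranks $\lceil jn/k_n\rceil$. This systematic sample mean converges w.p. 1 to $EY_1$ for every such joint law if and only if $\liminf k_n/\sqrt n>0$.

To see sufficiency, let $g(t)=E(Y_1\mid F(X_1)=t)$ and condition on the $X$'s. By Hoeffding's inequality, the mean differs from $Q_{nk_n}(g)$ by more than $\varepsilon$ with probability at most $2\exp(-k_n\varepsilon^2/C)$, which is summable. Necessity follows from Theorem 2(B), with $Y_1$ an indicator function of $X_1$.

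**EXAMPLE 3.** Let $k_n/\sqrt n\to a\in(0,\infty)$ and $f_n(t)=\cos(2\pi k_nt)$. Then $\int f_n=0$. Weak convergence of the uniform quantile process to a Brownian bridge $\mathbb B$ shows that

$$Q_{nk_n}(f_n)\to\int_0^1\cos\big(2\pi a\,\mathbb B(t)\big)\,dt$$

in distribution. The limit has positive mean. Thus at the threshold of Theorem 2 there is no convergence, even in probability, that is uniform over $|g|\le1$. The strong law holds nevertheless because a fixed $g$ can have large Fourier coefficients near the first several multiples of $k$ for only a few values of $k$. This is the role of (20).

**EXAMPLE 4.** The centering $\int J_ng$ of [12] cannot replace (9). Take the scores of (2) with $k_n=\lceil n^{2/3}\rceil$. Theorem 1(A) applies to them for every bounded $g$. The function $J_n$ has integral one and vanishes off a set of measure $k_n/n$. The union $A$ of these sets along a sufficiently sparse subsequence has measure less than $\frac12$. Then $\int J_n1_A=1$ infinitely often, while $T_n(1_A)$ converges w.p. 1 to the measure of $A$.

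## REFERENCES

[1] AARONSON, J., BURTON, R., DEHLING, H., GILAT, D., HILL, T. and WEISS, B. (1996). Strong laws for L- and U-statistics. *Trans. Amer. Math. Soc.* **348** 2845–2866.

[2] BAKLANOV, E. (2006). On the strong law of large numbers for L-statistics with dependent data. arXiv:math/0609758.

[3] DARLING, D. A. and KAC, M. (1957). On occupation times for Markoff processes. *Trans. Amer. Math. Soc.* **84** 444–458.

[4] KIEFFER, J. C. and STANOJEVIĆ, Č. V. (1982). The Lebesgue integral as the almost sure limit of random Riemann sums. *Proc. Amer. Math. Soc.* **85** 389–392.

[5] LUSCHGY, H. and PAGÈS, G. (2002). Functional quantization of Gaussian processes. *J. Funct. Anal.* **196** 486–531.

[6] MASON, D. M. (1982). Some characterizations of strong laws for linear functions of order statistics. *Ann. Probab.* **10** 1051–1057.

[7] NORVAIŠA, R. (1994). Laws of large numbers for L-statistics. *J. Appl. Math. Stochastic Anal.* **7** 125–143.

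[8] PRUSS, A. R. (1996). Randomly sampled Riemann sums and complete convergence in the law of large numbers for a case without identical distribution. *Proc. Amer. Math. Soc.* **124** 919–929.

[9] RUDIN, W. (1964). An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.* **15** 321–324.

[10] TROTTER, H. F. (1958). A property of Brownian motion paths. *Illinois J. Math.* **2** 425–433.

[11] VAN ZWET, W. R. (1980). A strong law for linear functions of order statistics. *Ann. Probab.* **8** 986–990.

[12] WELLNER, J. A. (1977). A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics. *Ann. Statist.* **5** 473–480.
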